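# Filter Order Versus Horizon in Reachability Analysis with Integral Quadratic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** — We determine how large the filter of an integral quadratic constraint (IQC) must be for a dissipation inequality to bound a forward reachable set on a long horizon $T$. We consider a linear time-invariant plant with one scalar, norm-bounded, time-invariant perturbation. The loop is strictly proper and fails the small-gain test, and the IQC uses a D-scale multiplier with a constant matrix. For hard IQCs and dissipation inequalities imposed on the whole state space, the least filter order is $(\kappa+o(1))T$. The constant $\kappa$ is a capacity of the part of the right half-plane where the loop gain exceeds one. The standard filter basis attains this rate with any pole, and no other stable filter or smooth storage function improves it. Restricting the inequality to a convex local region still requires linear growth, although the exact constant is left open in that case. Soft IQCs with the usual KYP terminal cost fail beyond a fixed horizon, whatever their order. An example shows that this failure can also occur for a real parameter with D-G multipliers.

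## 1 Introduction

The forward reachable set (FRS) of an uncertain system collects the states that can occur at a final time $T$. Yin, Packard, Arcak and Seiler [1] enclose it using a time-dependent storage function, with the perturbation described by an integral quadratic constraint (IQC) [2]. For unmodeled dynamics, their hard IQC [3] consists of a constant matrix and the filter [4]
$$\Psi_{11}^{d,m}=\Big[1,\ \frac1{s+m},\ \dots,\ \frac1{(s+m)^d}\Big]^\top,\qquad m>0,$$
where the analyst picks $d$ and $m$. Each unit of $d$ adds two variables to the storage function, so $d$ strongly affects the cost of the computation. This paper asks how $d$ must grow with $T$ for the method to return any bound at all.

The question arises when the loop fails the small-gain test, which is a main reason for working on a finite horizon. The FRS is then still bounded for every $T$, but a certificate of a given order need not exist. We answer the question for linear time-invariant (LTI) plants with one scalar perturbation. The answer depends on the loop gain inside the right half-plane, and it comes from an obstacle problem in potential theory.

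Finite-horizon IQC conditions for linear plants, with the same filter, are developed in [5]. Soft IQCs are brought to finite horizons by the terminal cost of [6], which [1] adopts, or by $J$-spectral factorization [7], [8]. Further convex terminal costs appear in [8], [9], and [8] discusses exactness of a stability test as the filter order tends to infinity. A time-varying scaling of the IQC keeps the bound finite on every horizon [10], so our results measure the price of the constant matrix used in [1]. The recent paper [11] points out that choosing the multiplier order is nontrivial on finite horizons. We know of no earlier sharp relation between order and horizon.

The proofs borrow three classical tools: Sarason's view of finite-horizon convolutions as transfer functions modulo a delay [12], Rota's renorming of an operator by its powers [13], and weighted Fekete points [14].

In this setting, the contributions are:

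1. the exact rate $\kappa$ at which the order of a hard IQC must grow when the dissipation inequality is global, with a construction attaining it;
2. a linear lower bound for every convex local region;
3. a horizon limit, independent of the order, for the soft IQC test of [1] with D-scale multipliers.

Section 2 defines the certificates and $\kappa$. Section 3 constructs the filter, and Section 4 proves the lower bounds. Section 5 treats soft IQCs. Section 6 computes $\kappa$ and compares hard and soft IQCs for a real parameter. Section 7 concludes.

### 1.1 Notation

$\mathbb C_+$ is the open right half-plane, and $\mathbb{RH}_\infty$ is the set of stable, proper, real rational functions. The $\mathcal L_2[0,t]$ norm is $\|\cdot\|_t$, and $\|\cdot\|$ means $\|\cdot\|_T$. Signals may be complex unless stated otherwise. Measures are finite and positive, and $|\mu|$ is the total mass of $\mu$. The letters $c,C$ denote positive constants that may change between lines.

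If $\phi$ is bounded and analytic on some right half-plane, $[\phi]$ is the causal convolution on $\mathcal L_2[0,T]$ with transfer function $\phi$. Then
$$[\phi_1\phi_2]=[\phi_1][\phi_2],\qquad [e^{-sT}\phi]=0,\qquad \|[\phi]\|\le\sup_{\mathbb C_+}|\phi|.$$
In particular, $[\phi]$ is invertible for every biproper rational $\phi$, stable or not. We write $Q_\zeta:=[1/(s-\zeta)]$. This operator is entire in $\zeta$, and $\|Q_\zeta\|\le Te^{T\max(\operatorname{Re}\zeta,0)}$.

## 2 Certificates and the Order Rate

Consider, on $[0,T]$,
$$\dot x_G=Ax_G+B_1l+B_2w,\qquad v=C_1x_G+D_1w,\qquad l=\Delta(v),\tag{1}$$
with $x_G(t)\in\mathbb R^{n_G}$ and scalar $v,l$. The perturbation $\Delta\in\mathbb{RH}_\infty$ satisfies $\|\Delta\|_\infty\le\sigma$. As in [1], $x_G(0)\in\mathcal X_0$, and the energy of $w$ up to time $t$ is bounded by $R^2h(t)$. Here $R>0$, and $h$ is non-decreasing with $h(0)=0$ and $h(T)=1$. Define the loop gain and the high-gain region by
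$$L(s):=\sigma C_1(sI-A)^{-1}B_1,\qquad \mathcal H:=\{s\in\mathbb C_+:|L(s)|>1\},$$
where poles of $L$ in $\mathbb C_+$ belong to $\mathcal H$.

**Assumption 1.** (i) $\mathcal X_0$ is bounded and contains the origin. (ii) $\mathcal H$ is nonempty.

Part (ii) excludes only the case that $L$ is stable with $\|L\|_\infty\le1$. We do not require $A$ to be Hurwitz.

Let a stable filter $\Psi$, with state $x_\psi$ and output $z$, be driven by $(v,l)$. Write $x=[x_G;x_\psi]$ and $\dot x=F(x,l,w)$ for the extended system.

**Definition 1.** A *certificate* on $[0,T]$ consists of $\Psi$, a constant matrix $M$, a $\mathcal C^1$ function $V$, a convex set $\mathcal X_l$ and a bounded set $\mathcal E$ such that
$$\partial_tV+\partial_xV\,F+z^\top Mz\le w^\top w\quad\text{for all }t\in[0,T],\ x_G\in\mathcal X_l\text{ and all }x_\psi,l,w,\tag{2a}$$
$$V(0,[x_G;0])\le0\quad\text{for all }x_G\in\mathcal X_0,\tag{2b}$$
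$$\mathcal V(T,x)\le R^2\ \Rightarrow\ x_G\in\mathcal E,\tag{2c}$$
$$\mathcal V(t,x)\le R^2h(t)\ \Rightarrow\ x_G\in\mathcal X_l\quad\text{for all }t\in[0,T].\tag{2d}$$
It is *global* if $\mathcal X_l=\mathbb R^{n_G}$. It is *hard, of order $d$,* if $\mathcal V=V$ and
$$\Psi=\operatorname{diag}(\Psi_{11},\Psi_{11}),\qquad M=\operatorname{diag}(\sigma^2M_{11},-M_{11}),\qquad M_{11}\succeq0,$$
where $\Psi_{11}\in\mathbb{RH}_\infty^{n_z\times1}$ has $d$ states. Soft certificates, with a different $\mathcal V$, are defined in Section 5.

These are the conditions of [1, Theorem 2 and Example 1], under which $\mathcal E$ contains the FRS. Let $d^\star(T)$ be the least order of a global hard certificate. Let $d^\star_{\rm loc}(T)\le d^\star(T)$ be the least order of any hard certificate.

The Green function of $\mathbb C_+$ and the potential of a measure $\mu$ on $\mathbb C_+$ are
$$g(s,\zeta):=\log\Big|\frac{s+\bar\zeta}{s-\zeta}\Big|,\qquad U^\mu(s):=\int g(s,\zeta)\,d\mu(\zeta).$$

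**Definition 2.** The *order rate* of the loop is
$$\kappa:=\inf\{|\mu|:\ U^\mu(s)\ge\operatorname{Re}s\ \text{ for all }s\in\mathcal H\}.$$

Potentials are superharmonic. We use the Maria–Frostman domination principle [15, Section 5.1]: if $U^\mu$ is finite-valued and $U^\mu\le U^{\mu'}$ on a Borel set carrying $\mu$, then the inequality holds throughout $\mathbb C_+$. Direct integration gives
$$\int_{\mathbb R}g(\eta+j\omega,\zeta)\,d\omega=2\pi\min(\eta,\operatorname{Re}\zeta),\qquad\eta>0.\tag{3}$$
Dividing by $2\pi\eta$ and letting $\eta\to0$ recovers the mass of a measure from its potential. Therefore
$$U^\mu\text{ finite-valued and }U^\mu\le U^{\mu'}\text{ on a set carrying }\mu\quad\Longrightarrow\quad|\mu|\le|\mu'|.\tag{4}$$

The next lemma shows that enlarging $\mathcal H$ slightly costs little mass.

**Lemma 1.** *The rate $\kappa$ is finite. For every $\epsilon>0$ there are $r_1\in(0,1)$ and a measure $\mu^*$ such that $|\mu^*|\le\kappa+\epsilon$ and $U^{\mu^*}(s)\ge\operatorname{Re}s$ whenever $s\in\mathbb C_+$ and $|L(s)|\ge r_1$.*

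*Proof.* The set $K:=\{s\in\overline{\mathbb C}_+:|L(s)|\ge1\}$ is compact because $L$ is strictly proper. The kernel $\tilde g(s,\zeta):=g(s,\zeta)/\operatorname{Re}s$ extends continuously in $s$ to $\overline{\mathbb C}_+$, with values in $(0,\infty]$ and $\tilde g(j\omega,\zeta)=2\operatorname{Re}\zeta/|j\omega-\zeta|^2$. It is bounded below on $K$ for $\zeta=1$. So a large point mass at $1$ is admissible in Definition 2, and $\kappa<\infty$.

Let $\mu$ be admissible, and put $\Lambda(s):=\int\tilde g(s,\zeta)\,d\mu(\zeta)$. This function is lower semicontinuous by Fatou's lemma, and $\Lambda\ge1$ on $\mathcal H$. There are three other kinds of points in $K$.

(a) Let $s_0\in\mathbb C_+$ and $|L(s_0)|=1$. Since $L$ is analytic and nonconstant, $\mathcal H$ contains a small sector with vertex $s_0$. If $U^\mu(s_0)<\operatorname{Re}s_0$, then lower semicontinuity and the bound on this sector make the averages of $U^\mu$ over small discs exceed $U^\mu(s_0)$. This contradicts superharmonicity, so $\Lambda(s_0)\ge1$.

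(b) Let $|L(j\omega)|>1$. Expanding the logarithms in Fourier series gives
$$\frac2{\pi\varrho}\int_{-\pi/2}^{\pi/2}g(j\omega+\varrho e^{j\alpha},\zeta)\cos\alpha\,d\alpha=\frac{2\operatorname{Re}\zeta}{\max(\varrho,|j\omega-\zeta|)^2}\le\tilde g(j\omega,\zeta).$$
For small $\varrho$ the open semicircle lies in $\mathcal H$. Integrating against $\mu$ gives $\Lambda(j\omega)\ge\frac2\pi\int_{-\pi/2}^{\pi/2}\cos^2\alpha\,d\alpha=1$.

(c) Only finitely many $\omega$ satisfy $|L(j\omega)|=1$. For each of them, add a point mass $\epsilon'$ at $j\omega+\epsilon'$. It contributes $2$ to $\Lambda(j\omega)$.

Let $\mu^*$ be $(1+\epsilon')\mu$ plus these point masses. Its function $\Lambda$ exceeds $1$ on $K$, hence on a relative neighborhood of $K$. That neighborhood contains $\{s\in\overline{\mathbb C}_+:|L(s)|\ge r_1\}$ for $r_1$ close to $1$. Choose $|\mu|$ close to $\kappa$ and $\epsilon'$ small. ∎

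## 3 Sufficient Filter Order with Hard IQCs

On a finite horizon we may design the filter with complex, unstable poles, and move the poles to $-m$ afterwards. The Riccati step in the following proof is standard; compare [5, Theorem 1].

**Lemma 2.** *Let $\theta$ be a column of proper rational functions, with complex coefficients and a common denominator $q$ of degree $d$. Suppose that, for some $c>0$,*
$$\|[\theta]u\|^2-\|[L\theta]u\|^2\ge c\|u\|^2\quad\text{for all }u\in\mathcal L_2[0,T].\tag{5}$$
*Then, for every $m>0$, there is a global hard certificate on $[0,T]$ with $\Psi_{11}=\Psi_{11}^{d,m}$ and $V$ quadratic in $x$. It remains a certificate when $\mathcal X_l$ is a sufficiently large ball.*

*Proof.* Write $\theta q/(s+m)^d=\Theta\Psi_{11}^{d,m}$ with a constant complex matrix $\Theta$. Put $M_{11}:=\epsilon\operatorname{Re}(\Theta^*\Theta)\succeq0$, so that $y^\top M_{11}y=\epsilon|\Theta y|^2$ for real $y$.

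Apply (5) to $u=[q/(s+m)^d]l$. This map is invertible, so real trajectories with $x(0)=0$ and $w=0$ satisfy
$$-\int_0^tz^\top Mz\,d\tau\ge\epsilon c\|l\|_t^2$$
for $t=T$. Delaying the input by $T-t$ gives the same bound for all $t\le T$. For general $x(0)$ and $w$, Young's inequality gives
$$-\int_0^tz^\top Mz\,d\tau\ge\epsilon\big(\tfrac c2\|l\|_t^2-C|x(0)|^2-C\|w\|_t^2\big),$$
with $C$ independent of $t$ and $\epsilon$. Fix $\epsilon=1/(2C)$. Both $|x(t)|$ and $\|x\|_t$ are bounded by a multiple of $|x(0)|+\|l\|_t+\|w\|_t$. Hence, for small $\eta>0$, the form
$$S(x,l,w):=w^\top w-z^\top Mz-\eta(|x|^2+l^2+|w|^2)$$
satisfies
$$|x(0)|^2+\int_0^tS\,d\tau\ge\eta\big(|x(t)|^2+\|l\|_t^2+\|w\|_t^2\big),\qquad t\le T.\tag{6}$$

Taking $x(0)=0$, constant inputs and $t\to0$ shows that $S(0,\cdot,\cdot)$ is positive definite. So the Riccati equation
$$x^\top\dot Px=\min_{l,w}\big(S-2x^\top PF\big),\qquad P(0)=I,$$
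has a local solution. Completing squares shows that $x^\top P(t)x$ is the minimum of the left side of (6) over trajectories ending at $x$. Thus $P(t)\succeq\eta I$, and the unforced trajectory ending at $x$ bounds $P(t)$ from above. The solution therefore exists on $[0,T]$. The function $V:=x^\top P(t)x-\sup_{\mathcal X_0}|x_G|^2$ satisfies (2) when $\mathcal E$ is a large ball and $\mathcal X_l\supseteq\mathcal E$. ∎

**Theorem 1.** *Let Assumption 1 hold, and let $\epsilon>0$. For all sufficiently large $T$, every $d\ge(\kappa+\epsilon)T$ and every $m>0$, there is a global hard certificate on $[0,T]$ with the filter $\Psi_{11}^{d,m}$.*

*Proof.* Take $r_1$ and $\mu^*$ from Lemma 1, with $\epsilon/3$ in place of $\epsilon$. Choose $r_2\in(r_1,1)$ so that $\Gamma':=\{|L|=r_2\}$ contains no critical point of $L$. Choose $\delta>0$ with $2n_G\delta/\log(1/r_2)\le\epsilon/3$. Put
$$\Gamma:=\{s\in\mathbb C:|L(s)|=r_1\},\qquad\Gamma_\delta:=\Gamma\cap\{\operatorname{Re}s\ge\delta\}.$$
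These sets are compact. Below, $T\ge1$ and the constants do not depend on $T$.

*Step 1: the nodes.* Among all finite subsets $\{s_1,\dots,s_n\}$ of $\Gamma_\delta$, of any size, maximize
$$\sum_iT(\operatorname{Re}s_i-\delta)-\sum_{i<i'}g(s_i,s_{i'}).$$
Since $g$ has a positive lower bound on $\Gamma_\delta\times\Gamma_\delta$, the objective tends to $-\infty$ with $n$. It is upper semicontinuous for each $n$, so a maximizer exists.

Let $b(s):=\prod_i(s-s_i)/(s+\bar s_i)$, and let $b_i$ be this product without its $i$th factor. Adding, moving or deleting a node cannot increase the objective. Hence, for $\zeta\in\Gamma_\delta$,
$$|b(\zeta)e^{\zeta T}|\le e^{\delta T},\qquad|b_i(\zeta)e^{\zeta T}|\le|b_i(s_i)e^{s_iT}|,\qquad\sum_{i'\ne i}g(s_i,s_{i'})\le T\operatorname{Re}s_i.\tag{7}$$

*Step 2: the number of nodes.* The last inequality in (7) gives $n\le CT$. Let $\mu_T$ place mass $1/T$ at each node. Take a sequence of horizons along which $n/T$ tends to its upper limit and $\mu_T$ converges weakly to some $\mu$.

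Every $s\in\operatorname{supp}\mu$ is a limit of nodes $s_i$. For each $\beta>0$, (7) gives
$$\int\min(g(s_i,\cdot),\beta)\,d\mu_T\le\operatorname{Re}s_i+\beta/T.$$
The truncated kernel is continuous. Letting $T\to\infty$ and then $\beta\to\infty$ gives $U^\mu(s)\le\operatorname{Re}s\le U^{\mu^*}(s)$ on $\operatorname{supp}\mu$. Off this support $U^\mu$ is harmonic, so it is finite everywhere. By (4),
$$\limsup_{T\to\infty}n/T\le\kappa+\epsilon/3.$$

*Step 3: the nodes control all other exponentials.* Define
$$N(u)^2:=\|u\|^2+\sum_i\|Q_{s_i}u\|^2.$$
We claim that
$$\|Q_\zeta u\|\le CTe^{\delta T}N(u)\quad\text{whenever }|L(\zeta)|\ge r_1.\tag{8}$$
By the maximum principle it suffices to take $\zeta\in\Gamma$. The claim is immediate if $\operatorname{Re}\zeta<\delta$ or if $\zeta$ is a node. Otherwise set
$$H(s):=\frac1{s-\zeta}\Big(1-\frac{b(\zeta)e^{\zeta T}}{b(s)e^{sT}}\Big).$$
The second term carries the factor $e^{-sT}$, so $[H]=Q_\zeta$. The singularity at $\zeta$ is removable. The only poles of $H$ in $\overline{\mathbb C}_+$ are simple poles at the nodes, with residues
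$$c_i=\frac{2\operatorname{Re}s_i}{\zeta+\bar s_i}\cdot\frac{b_i(\zeta)e^{\zeta T}}{b_i(s_i)e^{s_iT}}.$$
By (7), $|c_i|\le2$.

The function $f:=H-\sum_ic_i/(s-s_i)$ is analytic on $\overline{\mathbb C}_+$ and vanishes at infinity. On the imaginary axis $|b|=1$, so (7) gives $|f|\le(1+e^{\delta T}+2n)/\delta$ there, and hence in $\mathbb C_+$. Since $Q_\zeta=[f]+\sum_ic_iQ_{s_i}$ and $n\le CT$, (8) follows.

*Step 4: a power of $L$ is a contraction.* Orient $\Gamma'$ as the boundary of $\{|L|>r_2\}$, which contains all poles of $L$. For $k\ge1$, the residue theorem gives
$$[L^k]=\frac1{2\pi j}\oint_{\Gamma'}L(\zeta)^kQ_\zeta\,d\zeta,\qquad Q_{s_i}[L^k]=\frac1{2\pi j}\oint_{\Gamma'}L(\zeta)^k\,\frac{Q_\zeta-Q_{s_i}}{\zeta-s_i}\,d\zeta.$$
The distance between $\Gamma$ and $\Gamma'$ is positive. Thus (8) yields
$$N([L^k]u)\le CT^{3/2}r_2^ke^{\delta T}N(u).$$
Take $k:=\lceil2\delta T/\log(1/r_2)\rceil$. Then $N([L^k]u)\le\frac12N(u)$ for large $T$.

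*Step 5: the filter.* Let
$$\theta:=[1,L,\dots,L^{k-1}]^\top\otimes\Big[1,\frac1{s-s_1},\dots,\frac1{s-s_n}\Big]^\top.$$
The sum over the powers of $L$ telescopes:
$$\|[\theta]u\|^2-\|[L\theta]u\|^2=N(u)^2-N([L^k]u)^2\ge\tfrac34\|u\|^2.$$
The entries of $\theta$ have a common denominator of degree $n+(k-1)n_G$. This is at most $(\kappa+\epsilon)T$ for large $T$, and extra factors raise it to any larger $d$. Lemma 2 completes the proof. ∎

**Remark 1.** Lemma 2 gives (2a) with the margin $\eta(|x|^2+l^2+|w|^2)$. Hence $P(t)$ can be replaced by a polynomial approximation, after adjusting the constant in $V$. The margin also covers a smooth nonlinear plant that is affine in $(l,w)$ and has (1) as its linearization at an equilibrium. The same filter then works with $\mathcal X_l$ a small ball, provided $R$ and $\mathcal X_0$ are small enough for the given $T$.

## 4 Necessary Filter Order with Hard IQCs

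Fix a hard certificate of order $d$, and put $\psi:=M_{11}^{1/2}\Psi_{11}$. We may enlarge $\mathcal E$ to a ball, so that $\mathcal S:=\mathcal X_l\cap\mathcal E$ is convex. All trajectories in this section have $x(0)=0$ and $w=0$. For an input $l$ define
$$y=(y_1,y_2):=([L\psi]l,\,[\psi]l),\qquad J_t(l):=\|y_1\|_t^2-\|y_2\|_t^2.$$
For real $l$ we have $J_t(l)=\int_0^tz^\top Mz\,d\tau$. Integrating (2a) and using (2b) gives
$$\mathcal V(t,x(t))\le-J_t(l)\quad\text{if }x_G\in\mathcal X_l\text{ on }[0,t).\tag{9}$$

**Lemma 3.**

1. *The origin is an interior point of $\mathcal S$.*
2. *If $l$ is real, $x_G\in\mathcal X_l$ on $[0,t_1]$, and $J_t(l)>0$ for all $t\in[t_1,T]$, then $x_G(T)\in\mathcal S$.*
3. *If the certificate is global, then $J_T(l)\le0$ for every real or complex $l$.*
4. *$\psi(\infty)\ne0$.*

*Proof.* (1) By (2b) and (2d), $0\in\mathcal X_l$. Then (9) with $l=0$ gives $\mathcal V(T,0)\le0<R^2$. Apply continuity, (2c) and (2d).

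(2) Let $t_2\ge t_1$ be the supremum of the times up to which $x_G$ stays in $\mathcal X_l$. By (9), $\mathcal V(t_2,x(t_2))<0$. Continuity and (2d) keep $x_G$ in $\mathcal X_l$ near $t_2$. Hence $t_2=T$, and (2c) applies.

(3) Suppose $J_T(l)>0$ for a real $l$. Since $B_1\neq0$, a small change of $l$ makes $x_G(T)\ne0$. By (9) and (2c), every multiple of $x_G(T)$ lies in $\mathcal E$, which is impossible. For complex $l$, use $J_T(l)=J_T(\operatorname{Re}l)+J_T(\operatorname{Im}l)$.

(4) If $\psi(\infty)=0$, then $z^\top Mz$ does not depend on $l$. So (2a) forces $\partial_xV\,\bar B=0$ for $x_G\in\mathcal X_l$, where $\bar B:=\partial F/\partial l$. The set of real $\alpha$ with $V(T,\alpha\bar B)=V(T,0)$ is closed, and it is open by (2d). It is therefore $\mathbb R$. Then (2c) puts the line through $B_1$ inside $\mathcal E$, a contradiction. ∎

**Lemma 4.** *One can write $\psi=\theta\psi_o$, where $\psi_o$ is a biproper real rational scalar and $\theta\in\mathbb{RH}_\infty^{n_z\times1}$ satisfies $|\theta(j\omega)|=1$. Moreover, $-\log|\theta|=U^\mu$ on $\mathbb C_+$ for a measure $\mu$ with $|\mu|\le d$.*

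*Proof.* Write $\psi=p/q$ with $\deg q=d$. The column $p$ has degree $d$ by Lemma 3(4). Let $p_o$ be a real polynomial with no zeros in $\mathbb C_+$ and $|p_o|=|p|$ on the imaginary axis. Put $\theta:=p/p_o$ and $\psi_o:=p_o/q$. Zeros of $p_o$ on the axis cancel in $\theta$.

Let $\xi$ be uniformly distributed on the unit sphere of $\mathbb C^{n_z}$. By unitary invariance, $\mathbb E\log|\xi^*y|=\log|y|-\gamma$ for every vector $y$, with a finite constant $\gamma$. For almost every $\xi$, the function $\xi^*\theta$ has at most $d$ zeros in $\mathbb C_+$. Let $\mu_\xi$ count them. The Poisson–Jensen formula reads
$$\log|\xi^*\theta(s)|=\frac1\pi\int_{\mathbb R}\frac{\operatorname{Re}s}{|s-j\omega|^2}\log|\xi^*\theta(j\omega)|\,d\omega-U^{\mu_\xi}(s).$$
The logarithms are nonpositive, so we may average over $\xi$. The constant $\gamma$ cancels, and the claim holds with $\mu:=\mathbb E\mu_\xi$. ∎

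We test the certificate with growing exponentials. Write $L=L_n/L_d$ with coprime $L_n,L_d\in\mathbb{RH}_\infty$, scaled so that $|L_n|^2+|L_d|^2\le1$ on $\mathbb C_+$. For $s_0\in\mathcal H$, put $a:=\operatorname{Re}s_0$ and $Y:=[L_n\theta;L_d\theta]$. The *test input* is the signal with Laplace transform
$$\frac{L_d(s)}{\psi_o(s)(s-s_0)}.$$
Its response $y$ has transform $Y(s)/(s-s_0)$. Separating the pole at $s_0$ gives
$$y(t)=Y(s_0)e^{s_0t}+\chi(t),\qquad\|\chi\|_{\mathcal L_2[0,\infty)}\le\sqrt{2/a}.\tag{10}$$
Indeed, $\chi$ has the stable transform $(Y(s)-Y(s_0))/(s-s_0)$, and $|Y|\le1$. The bound on $\chi$ does not depend on the filter.

**Theorem 2.** *Under Assumption 1, $\displaystyle\lim_{T\to\infty}d^\star(T)/T=\kappa$.*

*Proof.* Theorem 1 bounds the upper limit. For a global certificate, Lemma 3(3) gives $\|y_1\|\le\|y_2\|$. By (10),
$$\big(|L_n(s_0)|-|L_d(s_0)|\big)\,|\theta(s_0)|\,\|e^{s_0t}\|\le2\sqrt{2/a}.$$
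So, for $T\ge1$, the measure of Lemma 4 satisfies $U^\mu(s_0)\ge T\operatorname{Re}s_0-C(s_0)$ at each $s_0\in\mathcal H$.

Take certificates of least order along horizons that realize $\liminf d^\star(T)/T$. Divide their measures by $T$, and call the results $\mu_T$. A subsequence converges vaguely on $\mathbb C_+$ to a measure $\mu_\infty$ with $|\mu_\infty|\le\liminf d^\star(T)/T$.

Let $\nu$ be normalized arc length on a small circle in $\mathcal H$ centered at $s_0$. The potential $U^\nu$ is continuous and vanishes at the axis and at infinity. Superharmonicity, the symmetry of $g$ and Fatou's lemma give
$$U^{\mu_\infty}(s_0)\ge\int U^\nu d\mu_\infty=\lim\int U^{\mu_T}d\nu\ge\int\operatorname{Re}s\,d\nu=\operatorname{Re}s_0.$$
Hence $\mu_\infty$ is admissible in Definition 2, and $|\mu_\infty|\ge\kappa$. ∎

A local certificate only constrains real trajectories until they leave $\mathcal X_l$, so Lemma 3(3) is not available. We use instead those exponentials whose real parts eventually keep $J_t$ positive. Let $\mathcal H_r$ consist of the real points of $\mathcal H$ and the points of $\mathcal H$ where
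$$|s|\,\big(|L_n|^2-|L_d|^2\big)>\operatorname{Re}s\;\big|L_n^2-L_d^2\big|.\tag{11}$$

**Lemma 5.** *Let $s_0\in\mathcal H_r$ and $0<\lambda<a=\operatorname{Re}s_0$. There is a constant $C$, depending only on $L$, $s_0$ and $\lambda$, such that every hard certificate on $[0,T]$ satisfies $|\theta(s_0)|\le Ce^{-(a-\lambda)T}$.*

*Proof.* Write $\beta:=|\theta(s_0)|\le1$ and $\|y\|_{\lambda,t}:=\|e^{-\lambda\,\cdot}y\|_t$. All inputs in this proof are real.

*Step 1: the test signal.* Let $\bar y(t):=\operatorname{Re}(Y(s_0)e^{s_0t})$ for $t\in\mathbb R$. Integrating each entry gives
$$\int_{-\infty}^t\big(|\bar y_1|^2-|\bar y_2|^2\big)\ge\frac{\beta^2e^{2at}}4\Big(\frac{|L_n|^2-|L_d|^2}{a}-\frac{|L_n^2-L_d^2|}{|s_0|}\Big),$$
with $L_n,L_d$ evaluated at $s_0$. For real $s_0$ the integral equals $\beta^2e^{2at}(L_n^2-L_d^2)/(2a)$. In both cases it is at least $c\beta^2e^{2at}$, whereas $\int_{-\infty}^t|\bar y|^2\le\beta^2e^{2at}/(2a)$.

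Let $l^\circ$ be the real part of the test input, with response $y^\circ$. By (10), there are $c_0,C_0>0$, depending only on $L,s_0,\lambda$, with
$$\|y_1^\circ\|_t-\|y_2^\circ\|_t\ge c_0\beta e^{at}-C_0,\qquad\|y^\circ\|_{\lambda,t}\le C_0\big(\beta e^{(a-\lambda)t}+1\big).\tag{12}$$
Fix $\tau$ with $e^{\lambda\tau}>2+20C_0/c_0$. We may assume $T\ge\tau$, since $\beta\le1$. Put $t_1:=T-\tau$.

*Step 2: the cheapest escape.* Define
$$\rho:=\inf\{\|y\|_{\lambda,T}:\ x_G(T)\notin\mathcal S\}.$$
It is finite because $\mathcal S$ is bounded and $B_1\ne0$. It is positive by Lemma 3(1), since an entry of $\psi$ is biproper and so $y$ controls $l$. Choose an input $l'$ with $x_G(T)\notin\mathcal S$ and $\|y'\|_{\lambda,T}\le2\rho$.

Suppose some input has $x_G(t)\notin\mathcal X_l$ at a time $t\le t_1$. Delaying it by $T-t$ gives $\rho\le e^{-\lambda(T-t)}\|y\|_{\lambda,t}$. Consequently,
$$\|y\|_{\lambda,t_1}<e^{\lambda\tau}\rho\quad\Longrightarrow\quad x_G\in\mathcal X_l\text{ on }[0,t_1].\tag{13}$$

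*Step 3: superposition.* Suppose that $\beta_1:=\beta e^{(a-\lambda)t_1}\ge\max(1,2C_0/c_0)$. Set
$$l_\pm:=l'\pm\frac{10\rho}{c_0\beta_1}\,l^\circ.$$
By (12), their responses satisfy $\|y\|_{\lambda,t_1}\le(2+20C_0/c_0)\rho$, so (13) applies. For $t\in[t_1,T]$, (12) also gives $\|y_1^\circ\|_t-\|y_2^\circ\|_t\ge\frac12c_0\beta_1e^{\lambda t}$. Since $\|y'\|_t\le2\rho e^{\lambda t}$, the responses to $l_\pm$ satisfy
$$\|y_1\|_t-\|y_2\|_t\ge5\rho e^{\lambda t}-4\rho e^{\lambda t}>0.$$
By Lemma 3(2), both trajectories end in $\mathcal S$. By convexity so does their midpoint, which is the trajectory of $l'$. This is a contradiction. Hence $\beta_1<\max(1,2C_0/c_0)$, which proves the claim. ∎

**Theorem 3.** *Under Assumption 1, $\liminf_{T\to\infty}d^\star_{\rm loc}(T)/T$ is positive, and*
$$\frac1{2\pi}\,\operatorname{length}\{\omega\in\mathbb R:|L(j\omega)|>1\}\le\liminf_{T\to\infty}\frac{d^\star_{\rm loc}(T)}T\le\limsup_{T\to\infty}\frac{d^\star_{\rm loc}(T)}T\le\kappa.$$

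*Proof.* The upper bound is Theorem 1. Let $\nu$ be arc length on a finite union of compact segments in $\mathcal H_r$. Its potential is bounded. Lemma 4 gives
$$\int-\log|\theta|\,d\nu=\int U^\nu d\mu\le d\,\sup U^\nu.$$
Lemma 5, with $\lambda$ arbitrarily small, and Fatou's lemma then yield
$$\liminf_{T\to\infty}\frac{d^\star_{\rm loc}(T)}T\ge\frac{\int\operatorname{Re}s\,d\nu}{\sup U^\nu}.\tag{14}$$

Let $I$ be a finite union of compact intervals in $\{\omega\ne0:|L(j\omega)|>1\}$. Condition (11) holds on $jI$, so $\eta+jI\subset\mathcal H_r$ for small $\eta>0$. For arc length on $\eta+jI$, (3) gives $U^\nu\le2\pi\eta$. The right side of (14) is then at least $\operatorname{length}(I)/2\pi$. Exhausting the set by such $I$ proves the displayed lower bound.

If $|L|\le1$ on the whole axis, then $L$ has a pole in $\mathbb C_+$ by Assumption 1(ii). Near a real pole, $\mathcal H_r$ contains a real segment. Near a nonreal pole, (11) holds on a disc. In either case (14) is positive. ∎

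## 5 Horizon Limit with Soft IQCs

A *soft certificate* is a certificate with $\mathcal V=V-x_\psi^\top Y_{22}x_\psi$, as in [1, Theorem 3]. The matrix $Y_{22}$ satisfies the strict KYP inequality of [6]. This inequality states that, for some $\epsilon>0$,
$$\tfrac d{dt}\big(x_\psi^\top Y_{22}x_\psi\big)+z^\top Mz\le-\epsilon(|x_\psi|^2+l^2)\quad\text{whenever }v=0.\tag{15}$$
The pair $(\Psi,M)$ may be any stable factorization of a multiplier $\Pi=\Psi^\sim M\Psi$. For LTI perturbations one uses the D-scale multipliers $\Pi=\Pi_0\operatorname{diag}(\sigma^2,-1)$. Inequality (15) forces $\Pi_0>0$ on the imaginary axis and at infinity.

**Theorem 4.** *Let Assumption 1 hold, and consider soft certificates with D-scale multipliers of any order.*

1. *A global one exists on $[0,T]$ if $\|[L]\|<1$, and it can be taken static. None exists if $\|[L]\|>1$.*
2. *There is $T_1<\infty$, depending only on $L$, such that none exists for $T>T_1$, whatever the convex local region.*

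*Proof.* Take a real trajectory with $x(0)=0$ and $w=0$ that stays in $\mathcal X_l$ on $[0,t)$. Extend $v$ by zero after $t$, and extend $l$ to any $\tilde l\in\mathcal L_2[0,\infty)$. Let $\tilde z$ be the resulting filter output. Integrating (2a) over $[0,t]$ and (15) over $[t,\infty)$ gives
$$\mathcal V(t,x(t))\le-\int_0^\infty\tilde z^\top M\tilde z\,d\tau.\tag{16}$$

Factor $\Pi_0=|\psi|^2$ with a scalar $\psi$ such that $\psi,\psi^{-1}\in\mathbb{RH}_\infty$. Choose $\tilde l$ so that $\psi\tilde l$ is the truncation of $\psi l$ to $[0,t]$. By Parseval's theorem, the integral in (16) is at least $\|[L\psi]l\|_t^2-\|[\psi]l\|_t^2$. So (9) holds with this scalar $\psi$, and we may take $\psi_o=\psi$ and $\theta=1$.

Parts (1)–(3) of Lemma 3 and Lemma 5 use only (9), (2b)–(2d) and the factorization of $\psi$. They therefore apply here. Since $[\psi]$ is invertible, Lemma 3(3) gives $\|[L]\|\le1$ for a global certificate. Conversely, if $\|[L]\|<1$, Lemma 2 with $\theta=1$ gives a certificate without filter states, and such a certificate is also soft. This proves (1).

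The set $\mathcal H_r$ is nonempty by the proof of Theorem 3. At any of its points, Lemma 5 gives $1\le Ce^{-(a-\lambda)T}$. This proves (2). ∎

**Remark 2.** The multiplier of a hard IQC determines only $|\psi_o|$. Long horizons are certified by the column $\theta$, which leaves no trace in $\Pi$. For the same reason, the horizon limit also holds for the hard IQC obtained from the $J$-spectral factorization [7] of a D-scale multiplier, since that factorization has $\theta=1$.

## 6 Examples

### 6.1 The order rate as a logarithmic capacity

Let $\hat K$ be the union of $K=\{s\in\overline{\mathbb C}_+:|L(s)|\ge1\}$ and its mirror image in the imaginary axis.

**Proposition 1.** *Under Assumption 1, if $\hat K$ is connected, then $\kappa=\frac2\pi\operatorname{cap}(\hat K)$, where $\operatorname{cap}$ is logarithmic capacity.*

*Proof.* Put $c:=\operatorname{cap}(\hat K)$, and let $D$ be the unbounded component of $\mathbb C\setminus\hat K$. There is a conformal map $\Phi$ from $D$ onto the complement of the segment $[-2jc,2jc]$ with $\Phi(s)/s\to1$. Since $\hat K$ is symmetric in both axes, $\Phi(s)=s+O(1/s)$, and $\Phi$ maps $D\cap\mathbb C_+$ onto $\mathbb C_+$.

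Extend $\operatorname{Re}\Phi$ by zero to the rest of $\mathbb C_+$. Then $U:=\operatorname{Re}s-\operatorname{Re}\Phi$ is continuous and superharmonic, and it vanishes at the axis and at infinity. So $U=U^{\mu_0}$ for its Riesz measure $\mu_0$.

This measure is $\frac1{2\pi}|d\operatorname{Im}\Phi|$ on the finitely many analytic arcs of $\partial D\cap\mathbb C_+$. Apart from finitely many points, $\Phi$ maps these arcs onto one side of the segment. Hence $|\mu_0|=4c/2\pi$.

The measure $\mu_0$ is admissible because $U=\operatorname{Re}s$ on $\mathcal H$. Every admissible $\mu$ satisfies $U^\mu\ge\operatorname{Re}s$ on $K\cap\mathbb C_+$, by case (a) in the proof of Lemma 1. So (4) gives $|\mu|\ge|\mu_0|$. ∎

For instance, let $L=\sigma/(s+p)$ with $|p|<\sigma$. Put $\omega_c:=\sqrt{\sigma^2-p^2}$ and $\varphi:=\arccos(-p/\sigma)$. The set $\hat K$ is bounded by two circular arcs that meet at $\pm j\omega_c$ with exterior angle $2\varphi$. Therefore
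$$\frac{\Phi-2jc}{\Phi+2jc}=\Big(\frac{s-j\omega_c}{s+j\omega_c}\Big)^{\pi/\varphi}.$$
Expanding at infinity gives $c=\pi\omega_c/(2\varphi)$, so
$$\kappa=\frac{\sqrt{\sigma^2-p^2}}{\arccos(-p/\sigma)}.$$

The norm $\|[L]\|$ reaches $1$ at the escape time of the bounded-real Riccati equation,
$$T_0=\int_0^\infty\frac{dP}{P^2-2pP+\sigma^2}=\frac\varphi{\omega_c}=\frac1\kappa.$$
Thus global soft certificates stop at $T_0$, whereas each state of $\Psi_{11}$ in a hard certificate asymptotically adds $T_0$ to the horizon. For the integrator, $d^\star(T)\sim2\sigma T/\pi$. By Theorem 3, a local region can save at most a factor of two asymptotically in this case.

### 6.2 A real parameter with D-G multipliers

In the Van der Pol example of [1], a soft IQC with D-G multipliers gives a tighter bound than the hard IQC. The ranking can reverse. Consider
$$\dot x_G=l+w,\qquad v=x_G,\qquad l=\delta v,\qquad\delta\in[-1,1].$$
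The D-G multipliers are $\Pi=\left[\begin{smallmatrix}\Pi_{11}&\Pi_{12}\\ \Pi_{12}^*&-\Pi_{11}\end{smallmatrix}\right]$, with $\Pi_{11}>0$ and $\Pi_{12}$ purely imaginary on the axis.

**Proposition 2.** *Let $\mathcal X_0$ be bounded and contain the origin. This system has a hard certificate of order $8$ on $[0,4]$. For $T\ge4$ it has no soft certificate with a D-G multiplier of any order.*

*Proof.* Take $\theta=[1,s^{-1},\dots,s^{-8}]^\top$. The left side of (5) is $\|u\|^2-\|[s^{-9}]u\|^2$, and $\|[s^{-9}]\|\le4^9/9!<1$ on $[0,4]$. Lemma 2 gives the first claim.

For the second claim, fix $t\ge7/2$. Take $l=1$ and $v(\tau)=\tau$ on $[0,t]$, both zero elsewhere. With $\xi=\omega t$, the Fourier transform of $v$ is $\hat v=t^2E(\xi)$, where
$$E(\xi)=\int_0^1\tau e^{-j\xi\tau}d\tau=\frac{(1+j\xi)e^{-j\xi}-1}{\xi^2}.$$
Let $f(\tau):=\frac12\max(t^2-\tau^2,0)$, and define the real even function
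$$\Lambda(\omega):=\frac{\hat f}{|\hat v|^2}=\frac{2(\sin\xi-\xi\cos\xi)}{t\,\xi^3|E(\xi)|^2}.$$

If $|\xi|\le2$, then
$$|E|\ge\int_0^1\tau\cos\big(\xi(\tau-\tfrac23)\big)d\tau\ge\tfrac12-\tfrac{\xi^2}{72}\ge\tfrac49.$$
Also $|\hat f|\le\frac23t^3$, so $t|\Lambda|\le27/8$. If $|\xi|\ge2$, then $|\sin\xi-\xi\cos\xi|\le\xi^2|E|$ gives
$$t|\Lambda|\le\frac{2|\xi|}{\sqrt{1+\xi^2}-1}<\frac{27}8.$$
Hence $|\Lambda|<1$ everywhere.

Let $\tilde l$ be the real $\mathcal L_2$ signal with transform $\Lambda\hat v$. We check that it extends $l$. The cross-correlation of $l$ and $v$ has transform $\hat l\,\overline{\hat v}$, equals $f$ at negative lags, and vanishes beyond lag $t$. So $\hat f-\hat l\,\overline{\hat v}$ is the transform of a bounded function supported in $[0,t]$.

Moreover, $\overline{\hat v}=e^{j\omega t}O(j\omega)$ with $O(s):=\int_0^t(t-\tau)e^{-s\tau}d\tau$. Since $\operatorname{Re}O(j\omega)=(1-\cos\xi)/\omega^2\ge0$, the function $O$ is outer. By Smirnov's theorem, the $\mathcal L_2$ function $(\hat f-\hat l\,\overline{\hat v})/O$ lies in the Hardy space $H_2$. The transform of $\tilde l-l$ is this function times $e^{-j\omega t}$. Thus $\tilde l-l$ vanishes before time $t$.

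Because $\Lambda$ is real, the terms with $\Pi_{12}$ cancel. The integral in (16) equals
$$\frac1{2\pi}\int_{\mathbb R}(1-\Lambda^2)\,\Pi_{11}|\hat v|^2\,d\omega>0.$$
Suppose a soft certificate exists, and scale the trajectory by $\alpha>0$. The proof of Lemma 3(2), with (16) in place of (9), shows that $\frac72\alpha\in\mathcal X_l$ implies $T\alpha\in\mathcal X_l\cap\mathcal E$. The origin is interior to $\mathcal X_l$, as in Lemma 3(1), and $T>7/2$. Iterating shows that $\mathcal E$ is unbounded, a contradiction. ∎

Proposition 2 concerns the terminal cost (15) used in [1]. It makes no claim about the structured terminal cost for real parameters in [8].

## 7 Conclusions

For an LTI plant with one scalar LTI perturbation and a strictly proper loop that fails the small-gain test, a hard IQC with a constant matrix needs a filter whose order is proportional to the horizon. For global dissipation inequalities, the exact rate is the capacity $\kappa$ of the high-gain region, and the standard basis attains it with any pole. Soft IQCs with D-scale multipliers and the KYP terminal cost cannot pass a fixed horizon at any order.

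For local dissipation inequalities we have bounded the rate but have not determined it. The rates for multivariable perturbations and for real parameters also remain open.
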